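# An Inexact Proximal Method with Random Errors for Global Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When its parameters stay away from zero, the proximal point method may converge to a nonoptimal stationary point of a quasiconvex function. We determine when vanishing random errors remove this defect on compact convex sets with nonempty interior. The errors are subgaussian, nearly unbiased and nondegenerate, of size $\sigma_k\to0$. For globally solved Euclidean subproblems and parameters between two positive constants, the values converge in mean to the global minimum for every continuous quasiconvex function if and only if $\sum\sigma_k^2=\infty$. The convergence is almost sure under a logarithmic decay condition. If $\sum\sigma_k^2<\infty$, the iterates converge. A second necessary and sufficient condition, compatible with summable errors, then decides whether the limit is optimal for all subanalytic quasiconvex functions without nonglobal local minimizers. The sufficiency results also cover local stationary steps of the logarithmic-quadratic interior method on polytopes, when the objective is in addition weakly convex. For the projected stochastic gradient method on smooth quasiconvex functions, with nondegenerate subgaussian noise and steps $\gamma_k\to0$, the first criterion becomes $\sum\gamma_k^2=\infty$.

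**Keywords:** Global optimization, quasiconvex minimization, proximal point methods, random errors, stochastic gradient method.

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, bounded, open and convex, and let $f:\bar C\to\mathbb R$ be continuous and quasiconvex. We study the problem

$$f_*=\min\{f(x):x\in\bar C\}.\tag{1.1}$$

Souza et al. (2010) and Brito et al. (2012), among others, showed that proximal methods solve quasiconvex problems when the proximal parameters $\lambda_k$ tend to zero. Small parameters, however, give up the convexification of the subproblems observed by Kaplan and Tichatschke (1998). For parameters that are merely bounded, Langenberg and Tichatschke (2012) obtained convergence to a stationary point.

Papa Quiroz, Mallma Ramirez and Oliveira (2015) obtained stationarity for the inexact iteration

$$e^k=g^k+\lambda_k\nabla_1d(x^k,x^{k-1}),\tag{1.2}$$

where $g^k$ is a subgradient at $x^k$, $d$ is a proximal distance, and the errors $e^k$ satisfy summability conditions and a descent test. They asked whether bounded parameters can yield an *optimal* point. Their partial answer requires a nonzero gradient at the limit. The obstacle is visible for $f(x)=x^3$ on $[-1,1]$: with a constant parameter $\lambda>6$, the exact Euclidean method started at a positive point converges to $0$.

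The existing approaches to this obstacle have the following limitations.

- Saddle avoidance theorems generally require negative curvature, see Pemantle (1990), Lee et al. (2019), Mertikopoulos et al. (2020) and Muşat and Boumal (2026). A smooth quasiconvex function has none at an interior critical point. Achour et al. (2025) treat certain degenerate saddles of finite order. Closest to our work, Pemantle (1991) and Karatapanis (2021) found when noise carries a one-dimensional process across a point where the drift vanishes like a given power.

- The methods of Kiwiel (2001) and Hazan et al. (2015) reach the optimum by normalizing a nonzero normal to a level set. Iteration (1.2) need not supply such a vector. The coherence hypothesis of Zhou et al. (2020) excludes nonoptimal stationary points.

- The annealing theorem of Gelfand and Mitter (1991) needs smoothness, vanishing steps and logarithmically slow cooling. The exact cooling criterion of Hajek (1988) concerns finite state spaces.

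- The usual proof that small noise cannot raise the objective relies on a Sard-type property of the critical values, see Benaïm (1999) and Davis et al. (2020). No such property is assumed in (1.1).

We answer the question by letting the errors be random and dropping the descent test. Suppose that $e^k/\lambda_k$ has size $\sigma_k\to0$ in the sense of Assumption B below, and put $s_k^2=\sum_{l>k}\sigma_l^2$. For globally solved Euclidean subproblems with $0<\inf\lambda_k\le\sup\lambda_k<\infty$, we prove two criteria.

First, $\mathbb E f(x^k)\to f_*$ for every problem (1.1) and every starting point if and only if

$$\sum_{k=1}^\infty\sigma_k^2=\infty.\tag{1.3}$$

The function may be non-Lipschitz and may have plateaus or infinitely flat saddles.

Second, suppose that (1.3) fails. Then the iterates converge almost surely to a global minimizer, for every subanalytic $f$ without nonglobal local minimizers, if and only if

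$$\sum_{k=1}^\infty\frac{s_k^m}{\lambda_k}=\infty\quad\text{for every integer }m\ge1.\tag{1.4}$$

Some summable error sequences satisfy (1.4). To our knowledge, both criteria are new. We prove them in a framework that also contains an interior method and the projected stochastic gradient method.

The main difficulty is to show that errors of infinite total variance cannot carry the iterates uphill. Where nearly stationary points are abundant, a chaining argument shows that $f$ is almost constant. Near a gap between such points, the noise forces the proximal steps to accumulate length. Quasiconvexity bounds that length, and hence bounds the time spent near gaps.

Section 2 collects deterministic facts and Section 3 gives estimates for the errors. Section 4 contains the algorithm, the convergence theorems and their converses. Section 5 lists open points.

## 2 Basic Results

The following is assumed throughout.

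**Assumption A.** $C\subset\mathbb R^n$ is nonempty, bounded, open and convex, and $f:\bar C\to\mathbb R$ is continuous and quasiconvex.

We write $D$ for the diameter of $C$, $B[z,\rho]$ for a closed ball, and

$$L_f(c)=\{x\in\bar C:f(x)\le c\},\qquad \omega(r)=\max\{|f(x)-f(y)|:x,y\in\bar C,\ \|x-y\|\le r\}.$$

We fix constants $\Lambda>0$ and $\vartheta\in[0,1)$, and put $\kappa=1/(1-\vartheta)$.

### 2.1 Proximal Subgradients and Nearly Stationary Points

**Definition 2.1** *For $x\in\bar C$, let $\partial_\Lambda f(x)$ be the set of all $g\in\mathbb R^n$ such that*

$$f(z)\ge f(x)+\langle g,z-x\rangle-\Lambda\|z-x\|^2\quad\text{for all }z\in\bar C.$$

**Lemma 2.1** *If $g\in\partial_\Lambda f(x)$ and $z\in L_f(f(x))$, then $\langle g,z-x\rangle\le0$.*

**Proof.** Apply the definition at $x+t(z-x)$, where $f$ is at most $f(x)$. Divide by $t$ and let $t\downarrow0$. ∎

For $x\in\bar C$ and $\eta\ge0$, define

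$$G(x)=\max_{z\in\bar C}\{f(x)-f(z)-\Lambda\|z-x\|^2\},\qquad Z_\eta=\{x\in\bar C:G(x)\le\eta^2\}.$$

The function $G$ is the gap between $f$ and a Moreau envelope of $f$. It is continuous and nonnegative. The set $Z_\eta$ is compact and contains the minimizers, and

$$f(x)\le f(z)+\Lambda\|z-x\|^2+\eta^2\qquad(x\in Z_\eta,\ z\in\bar C).\tag{2.5}$$

**Lemma 2.2** *Let $\eta>0$, $x\in\bar C$ and $x'\in Z_\eta$. If every point of the segment $[x,x']$ is within $2\eta$ of $Z_\eta$, then*

$$f(x')-f(x)\le(25\Lambda+1)\,\eta\,(\|x'-x\|+\eta).$$

**Proof.** Assume $x\ne x'$ and divide the segment into $\lceil\|x'-x\|/\eta\rceil$ equal parts. Replace each inner division point by a point of $Z_\eta$ within $2\eta$ of it. Consecutive points are now at most $5\eta$ apart. Add the inequalities (2.5) along this chain. ∎

### 2.2 Subanalytic Functions and Level Sets

We call $f$ subanalytic if its graph is a subanalytic set. This includes semialgebraic functions and restrictions of analytic functions to polytopes.

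**Lemma 2.3** *If $f$ is subanalytic, then $f(Z_0)$ is finite, and there are $c_0>0$ and an integer $m\ge1$ such that $G(x)\ge c_0\operatorname{dist}(x,Z_0)^m$ on $\bar C$.*

**Proof.** The function $G$ is continuous and subanalytic on a compact set, so the estimate is the Łojasiewicz inequality. The compact subanalytic set $Z_0$ has finitely many components, and any two points of a component are joined in it by a rectifiable curve. See Bierstone and Milman (1988), Sections 3 and 6, for these facts. By (2.5), $|f(x)-f(z)|\le\Lambda\|x-z\|^2$ on $Z_0$. Summing over fine partitions shows that $f$ is constant along each such curve. ∎

**Lemma 2.4** *Suppose that every local minimizer of $f$ on $\bar C$ is global, and let $c=f(\bar x)>f_*$. There exist a unit vector $\bar\nu$ and numbers $t,\rho>0$ such that*

$$\langle\bar\nu,x-\bar x\rangle\le0\ \text{ for all }x\in L_f(c),\qquad B[\bar x-t\bar\nu,\rho]\subset\{x\in\bar C:f(x)<c\}.$$

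**Proof.** By hypothesis, $L_f(c)$ is the closure of the convex set $\{f<c\}$. The two sets therefore have the same interior, which is nonempty by continuity and does not contain $\bar x$.

The set $N$ of unit outer normals to $L_f(c)$ at $\bar x$ is nonempty and compact. Since $L_f(c)$ has interior points, $0\notin\operatorname{conv}N$. Let $\bar\nu$ be the normalization of the point of least norm in $\operatorname{conv}N$. Then $\bar\nu\in N$ and $\langle\bar\nu,y\rangle>0$ for all $y\in N$.

If the ray $\{\bar x-t\bar\nu:t\ge0\}$ missed the interior of $L_f(c)$, separation would give $y\in N$ with $\langle\bar\nu,y\rangle\le0$. So the ray meets that interior. ∎

## 3 Random Errors

Let $\{\mathcal F_k\}_{k\ge0}$ be a filtration and $\mathbb E_k$ the conditional expectation given $\mathcal F_k$. The vectors $w^k$ below will be the scaled errors $e^k/\lambda_k$.

**Assumption B.** The sequence $\{w^k\}$ is adapted. There are a constant $A\ge1$ and deterministic positive numbers $\sigma_k\to0$ such that, for all $k\ge1$ and $y\in\mathbb R^n$,

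$$\mathbb E_{k-1}\exp\Big(\frac{\|w^k\|^2}{A^2\sigma_k^2}\Big)\le \exp(1),\qquad\|\mathbb E_{k-1}w^k\|\le A\sigma_k^2,\qquad\mathbb E_{k-1}\langle w^k,y\rangle^2\ge\sigma_k^2\|y\|^2.$$

Independent Gaussian vectors with law $N(0,\sigma_k^2I)$ qualify, as do vectors of independent symmetric signs $\pm\sigma_k$. The law may also depend on the past. Jensen's inequality gives $\mathbb E_{k-1}\|w^k\|^2\le A^2\sigma_k^2$.

We put $\tau_k=\sum_{l\le k}\sigma_l^2$. By *the data* we mean $C,A,\Lambda,\vartheta$. The letter $K$ denotes positive constants depending only on the data, which may change from line to line. "Small" means below a threshold depending only on the data. In particular, neither depends on $f$.

**Lemma 3.1** *Let $j<k\le\infty$ and $\sum_{j<l\le k}\sigma_l^2\le t$. Let $X_l$ be adapted real random variables with $|X_l|\le b\|w^l\|$. For $y>0$, also conditionally on $\mathcal F_j$,*

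$$\mathbb P\Big(\sup_{i\le k}\Big|\sum_{j<l\le i}(X_l-\mathbb E_{l-1}X_l)\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{Kb^2t}\Big),$$

$$\mathbb P\Big(\sum_{j<l\le k}\|w^l\|^2>y\Big)\le\exp\Big(1-\frac y{A^2t}\Big).$$

**Proof.** The standard bound for centered subgaussian variables gives

$$\mathbb E_{l-1}\exp\big(\theta(X_l-\mathbb E_{l-1}X_l)\big)\le\exp(K\theta^2b^2\sigma_l^2)\qquad(\theta\in\mathbb R),$$

see Vershynin (2018), Proposition 2.5.2 and Lemma 2.6.8. The maximal inequality for the associated exponential supermartingale, optimized in $\theta$, gives the first estimate.

As $\sigma_l^2\le t$, Jensen's inequality gives $\mathbb E_{l-1}\exp(\|w^l\|^2/(A^2t))\le\exp(\sigma_l^2/t)$. Iterating this and applying Markov's inequality gives the second. ∎

The next lemma is a discrete form of the classical radial barrier for uniformly elliptic operators, see Caffarelli and Cabré (1995). Fix an integer $q\ge2AD+\kappa A^2+1$ and define

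$$\varphi_a(s)=(1+s/a^2)^{-q}\qquad(s\ge0,\ 0<a\le1).$$

**Lemma 3.2** *Let $a$ be small and $\sigma_k\le a^{2q+4}$. Let $y$ be an $\mathcal F_{k-1}$-measurable vector with $\|y\|\le D$, and put*

$$X=\varphi_a\big(\|y\|^2+2\langle w^k,y\rangle+\kappa\|w^k\|^2\big)-\varphi_a(\|y\|^2).$$

*Then $|X|\le K\|w^k\|/a$ and $\mathbb E_{k-1}X\ge-K\sigma_k^2/a^2$. On the event $\|y\|\ge a$,*

$$\mathbb E_{k-1}X\ge\frac{\sigma_k^2a^{2q}}{(a^2+\|y\|^2)^{q+1}}.\tag{3.6}$$

**Proof.** The function $\Theta(\zeta)=(1+\|\zeta\|^2)^{-q}$ on $\mathbb R^{2n}$ has bounded derivatives. As a function of $w=w^k$, the first term of $X$ equals $\Theta((y+w)/a,\sqrt{\kappa-1}\,w/a)$. Its first derivatives are thus bounded by $K/a$ and its third derivatives by $K/a^3$. This proves the bound on $|X|$.

Put $S=a^2+\|y\|^2$. Taylor's formula at $w=0$ and Assumption B give

$$\mathbb E_{k-1}X\ge\frac{q\sigma_k^2a^{2q}}{S^{q+1}}\Big(\frac{2(q+1)\|y\|^2}{S}-2AD-\kappa A^2\Big)-\frac{K\sigma_k^3}{a^3}.$$

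The remainder $K\sigma_k^3/a^3$ is at most $K\sigma_k^2a^{2q+1}$. Since $S\le1+D^2$, this is at most $\sigma_k^2a^{2q}/S^{q+1}$ for small $a$. The bracket is always at least $-K$, and is at least $2$ when $\|y\|\ge a$. Both lower bounds follow, using $S\ge a^2$ for the first. ∎

When $\sum\sigma_k^2<\infty$, the martingale convergence theorem shows that the tails $W_j=\sum_{k>j}w^k$ exist almost surely. Recall that $s_j^2=\sum_{k>j}\sigma_k^2$.

**Lemma 3.3** *Suppose that $\sum\sigma_k^2<\infty$.*

a. *There are $\alpha,\beta,p_0>0$ such that, for all large $j$ and all unit vectors $y$, the event*

$$H_j(y)=\Big\{\langle y,W_j\rangle\ge3\alpha s_j,\ \ \|W_j\|\le\beta s_j,\ \ \sum_{k>j}\|w^k\|^2\le\beta s_j^2\Big\}$$

*satisfies $\mathbb P(H_j(y)\mid\mathcal F_j)\ge p_0$.*

b. *There is $M$, depending only on $A$ and $s_0$, such that with probability at least $1/2$ we have $\|W_k\|\le M\sqrt{s_k}$ for all $k\ge0$.*

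**Proof.** a. Put $\widetilde W_j=\sum_{k>j}(w^k-\mathbb E_{k-1}w^k)$, so that $\|W_j-\widetilde W_j\|\le As_j^2$. Let $Y=\langle y,\widetilde W_j\rangle/s_j$. For large $j$ we have $\mathbb E_jY=0$ and $1/2\le\mathbb E_jY^2\le A^2$. Lemma 3.1 gives $\mathbb E_jY^4\le K$.

By Hölder's inequality, $\mathbb E_jY^+=\frac12\mathbb E_j|Y|\ge8\alpha$ for some constant $\alpha>0$. By the Cauchy–Schwarz inequality,

$$\mathbb P(Y\ge4\alpha\mid\mathcal F_j)\ge16\alpha^2/A^2=:2p_0.$$

Once $As_j\le\alpha$, the event $Y\ge4\alpha$ implies the first condition of $H_j(y)$. For large $\beta$, Markov's inequality shows that the other two fail with total conditional probability at most $p_0$.

b. Doob's inequality gives $\mathbb E\sup_{k\ge j}\|W_k\|^2\le(32+2s_0^2)A^2s_j^2$. For $i\ge0$, consider the indices $k$ with $2^{-i-1}s_0<s_k\le2^{-i}s_0$, and apply this bound at the first of them. The probability that $\|W_k\|>M\sqrt{s_k}$ for one of these indices is at most $2^{-i}M^{-2}$ times a constant depending on $A$ and $s_0$. Sum over $i$ and take $M$ large. ∎

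## 4 Proximal Method with Random Errors

### 4.1 The algorithm

**Initialization:** Choose deterministic numbers $\lambda_k>0$ and a point $x^0\in\bar C$.

**Main Steps:** For $k=1,2,\dots$, obtain $x^k\in\bar C$, $g^k\in\partial_\Lambda f(x^k)$ and $v^k\in\mathbb R^n$ with

$$e^k=g^k+\lambda_k(x^k-x^{k-1}+v^k),\tag{4.7}$$

$$\langle v^k,z-x^k\rangle\le\tfrac\vartheta2\|x^k-x^{k-1}\|^2\quad\text{for all }z\in\bar C.\tag{4.8}$$

All sequences are adapted, and $w^k=e^k/\lambda_k$ satisfies Assumption B. The vector $v^k$ accounts for a barrier. It is zero for the Euclidean distance.

**Example 4.1** *(Euclidean steps.)* Let $f$ be any function satisfying Assumption A, and let $\lambda_k\le2\Lambda$. Draw $e^k$ and take a measurable selection

$$x^k\in\arg\min_{x\in\bar C}\Big\{f(x)-\langle e^k,x\rangle+\frac{\lambda_k}2\|x-x^{k-1}\|^2\Big\}.\tag{4.9}$$

Expanding the square shows that $e^k-\lambda_k(x^k-x^{k-1})\in\partial_\Lambda f(x^k)$. Hence (4.7) and (4.8) hold with $v^k=0$.

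**Example 4.2** *(Interior stationary steps.)* Suppose also that $f$ is weakly convex, with $f+\Lambda\|\cdot\|^2$ convex on $\bar C$. Then its Clarke subgradients at points of $C$ belong to $\partial_\Lambda f$. Let $C$ be given by finitely many inequalities $y_i(x)=b_i-\langle a_i,x\rangle>0$. For $\nu>\mu>0$, the logarithmic-quadratic distance of Auslender et al. (1999) is

$$d(x,z)=\sum_i\Big[\mu\Big(y_i(z)y_i(x)-y_i(z)^2\ln\frac{y_i(x)}{y_i(z)}-y_i(z)^2\Big)+\frac\nu2\big(y_i(x)-y_i(z)\big)^2\Big].$$

A linear change of variables, which affects the hypotheses only through constant factors, gives $(\mu+\nu)\sum_ia_ia_i^T=I$. Then $\nabla_1d(x^k,x^{k-1})=x^k-x^{k-1}+v^k$ with

$$v^k=\mu\sum_i\frac{\langle a_i,x^k-x^{k-1}\rangle^2}{y_i(x^k)}\,a_i.$$

Since $\langle a_i,z-x^k\rangle\le y_i(x^k)$ for $z\in\bar C$, condition (4.8) holds with $\vartheta=2\mu/(\mu+\nu)<1$. Thus *any* adapted solution of (1.2) with Clarke subgradients is covered, and no global minimization is needed. Solutions exist because $d(\cdot,x^{k-1})$ tends to infinity at the boundary.

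**Remark 4.1** Arbitrary Clarke subgradients cannot be allowed for all Lipschitz functions. Let $E\subset\mathbb R$ be measurable, with both $E$ and its complement meeting every interval in positive measure. The function $f(x)=\int_0^x\mathbf 1_E$ is strictly increasing, and $0$ is a Clarke subgradient everywhere. The choice $g^k=0$ then gives the same iterates for $f$ and $-f$, whatever the errors.

### 4.2 Convergence Results

From now on $\{x^k\}$ is generated by the algorithm under Assumptions A and B. Put $u^k=g^k/\lambda_k+v^k$ and $T_k=(1+\lambda_k)\sigma_k^2$. Then

$$x^k=x^{k-1}+w^k-u^k.$$

Part a of the next proposition is the familiar Fejér inequality with respect to a ball, compare Kiwiel (2001). Part c adapts an estimate of Tanaka (1979) for reflection in a convex set.

**Proposition 4.1** *The following statements hold along every sample path.*

a. *If $\rho\ge0$ and $B[z,\rho]\subset L_f(f(x^k))$, then*

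$$\langle u^k,z-x^k\rangle+\rho\|u^k\|\le\tfrac\vartheta2\|w^k-u^k\|^2,\tag{4.10}$$

$$\|x^k-z\|^2\le\|x^{k-1}-z\|^2+2\langle w^k,x^{k-1}-z\rangle+\kappa\|w^k\|^2-2\rho\|u^k\|.\tag{4.11}$$

b. $G(x^k)\le\lambda_k\big(2D\|u^k\|+\|w^k\|^2\big)$.

c. *Let $i<k$ and $\sum_{i<l\le k}\|w^l\|^2\le r^2$. Suppose that $f(x^l)\ge f(x^i)$ and $\|w^{i+1}+\dots+w^l\|\le r$ for $i<l\le k$. Then*

$$\|x^k-x^i\|^2\le4r^2+4r\sum_{i<l\le k}\|u^l\|.$$

**Proof.** Write $\Delta=x^k-x^{k-1}=w^k-u^k$.

a. Lemma 2.1 and (4.8) give $\langle u^k,z'-x^k\rangle\le\frac\vartheta2\|\Delta\|^2$ for every $z'\in B[z,\rho]$. Maximizing over $z'$ gives (4.10). Moreover,

$$\|x^k-z\|^2=\|x^{k-1}-z\|^2+2\langle w^k,x^{k-1}-z\rangle+2\langle u^k,z-x^k\rangle+2\langle w^k,\Delta\rangle-\|\Delta\|^2.$$

Insert (4.10) and use $2\langle w^k,\Delta\rangle-(1-\vartheta)\|\Delta\|^2\le\kappa\|w^k\|^2$.

b. For $z\in\bar C$,

$$f(x^k)-f(z)-\Lambda\|z-x^k\|^2\le\lambda_k\langle u^k-v^k,x^k-z\rangle\le\lambda_k\big(D\|u^k\|+\tfrac12\|\Delta\|^2\big).$$

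Also $\|\Delta\|^2=\langle\Delta,w^k-u^k\rangle\le\frac12\|\Delta\|^2+\frac12\|w^k\|^2+D\|u^k\|$. Combine the two inequalities.

c. Put $V_l=w^{i+1}+\dots+w^l$ and $Y_l=u^{i+1}+\dots+u^l=x^i-x^l+V_l$, with $V_i=Y_i=0$. By (4.10) with $z=x^i$ and $\rho=0$,

$$\|Y_l\|^2-\|Y_{l-1}\|^2=2\langle u^l,Y_l\rangle-\|u^l\|^2\le\|w^l-u^l\|^2+2\langle u^l,V_l\rangle-\|u^l\|^2=\|w^l\|^2+2\langle u^l,V_{l-1}\rangle.$$

Hence $\|Y_k\|^2\le r^2+2r\sum\|u^l\|$. Finally, $\|x^k-x^i\|^2\le2\|V_k\|^2+2\|Y_k\|^2$. ∎

We first show that the iterates visit low levels.

**Proposition 4.2** *Let $\rho>0$ be small and $B[z,\rho]\subset L_f(c)$. If $\sigma_l\le\rho^{2q+4}$ for $j<l\le k$, then*

$$\mathbb P\big(f(x^l)>c\text{ for all }j\le l\le k\big)\le2\exp\big(-\rho^{2q}(\tau_k-\tau_j)/K\big).$$

**Proof.** Let $I_l$ be the indicator of the event that $f(x^i)>c$ for all $j\le i\le l$. Put

$$\Psi_l=I_l\big(2-\varphi_\rho(\|x^l-z\|^2)\big),$$

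so that $I_l\le\Psi_l\le2I_l$. Let $X$ be the variable of Lemma 3.2 at step $l$, with $a=\rho$ and $y=x^{l-1}-z$. Then

$$\Psi_l\le\Psi_{l-1}-I_{l-1}X.$$

If $I_l=1$, this follows from (4.11), because $\varphi_\rho$ is decreasing. If $I_l=0$, it holds because the right side is nonnegative.

When $I_{l-1}=1$ we have $\|y\|>\rho$. So (3.6) gives $\mathbb E_{l-1}\Psi_l\le(1-\rho^{2q}\sigma_l^2/K)\Psi_{l-1}$. Iterate this inequality. ∎

The central step is that the objective can hardly increase over a long time interval.

**Proposition 4.3** *Let $\varepsilon>0$ be small and put*

$$\rho=\varepsilon^{1/(4q)},\qquad r=\varepsilon^{8q+9},\qquad\eta=\varepsilon^4r,\qquad h=\varepsilon^2r^2.$$

*Let $B[z,\rho]\subset L_f(c)$. Let $j_0<j_1$ satisfy $\tau_{j_1}-\tau_{j_0}\le1/\varepsilon$ and $T_l\le\eta^{4q+8}$ for $j_0<l\le j_1$. Then, with probability at least $1-\exp(-\varepsilon^{-1/3})$,*

$$f(x^k)\le\max\{c,f(x^j)\}+K\varepsilon+\omega(\varepsilon)\quad\text{for all }j_0\le j\le k\le j_1.$$

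**Proof.** Put $Z=Z_\eta$ and consider the deterministic compact set

$$Q=\{x\in\bar C:\operatorname{dist}(x,Z)\ge2\eta\}.$$

Choose measurably a point $\pi^l\in Q$ nearest to $x^{l-1}$. Let $X_l$ be the variable of Lemma 3.2 at step $l$, with $a=\eta$ and $y=x^{l-1}-\pi^l$. If $Q$ is empty, set $X_l=0$ and $\operatorname{dist}(\cdot,Q)=\infty$.

*Step 1: an event of high probability.* Consider the event on which the following hold for all $j_0\le j<k\le j_1$, with sums over $j<l\le k$:

$$\Big\|\sum w^l\Big\|\le r\ \text{ and }\ \sum\|w^l\|^2\le r^2\qquad\text{whenever }\tau_k-\tau_j\le3h,\tag{4.12}$$

$$\sum\|w^l\|^2+\Big|\sum\langle w^l,x^{l-1}-z\rangle\Big|\le\varepsilon^{-3/2},\tag{4.13}$$

$$\Big|\sum(X_l-\mathbb E_{l-1}X_l)\Big|\le\frac1{\varepsilon\eta}.\tag{4.14}$$

Each sum is a difference of two partial sums starting at $j_0$. The conditional means of $\langle w^l,x^{l-1}-z\rangle$ have total absolute value at most $AD/\varepsilon$. By Lemma 3.1, conditions (4.13) and (4.14) therefore fail with probability at most $K\exp(-\varepsilon^{-1/2}/K)$.

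For (4.12), cover $[\tau_{j_0},\tau_{j_1}]$ by intervals of length $4h$ whose left ends are $h$ apart. At most $1+1/(\varepsilon h)$ intervals are needed, and every relevant pair $\tau_j,\tau_k$ lies in one of them. Apply Lemma 3.1, coordinate by coordinate, starting from the first index of each interval. The conditional means contribute at most $4Ah\le r/4$. So the failure probability for one interval is at most $K\exp(-r^2/(Kh))=K\exp(-\varepsilon^{-2}/K)$.

Since $h$ is a fixed power of $\varepsilon$, the event has the stated probability. The rest of the proof is deterministic on this event.

Replacing $j$ by the last index in $[j,k]$ at which $f\le c$, if there is one, we may assume that $j<k$ and $f(x^l)>c$ for $j<l\le k$. We must show that $f(x^k)-f(x^j)\le K\varepsilon+\omega(\varepsilon)$. Sums below run over $j<l\le k$ unless stated otherwise.

*Step 2: little time is spent outside $Z$.* Summing (4.11) and using (4.13), we get

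$$\sum\|u^l\|\le K\varepsilon^{-3/2}/\rho\le\varepsilon^{-2}.\tag{4.15}$$

Since $\lambda_l\sigma_l^2\le\eta^4$, Proposition 4.1b gives

$$\sum_{l:\,x^l\notin Z}\sigma_l^2\le\eta^{-2}\sum\sigma_l^2G(x^l)\le K\eta^2\varepsilon^{-2}\le h.\tag{4.16}$$

*Step 3: little time is spent near $Q$.* Write $\delta_l=\operatorname{dist}(x^{l-1},Q)$. We claim that

$$\sum_{l:\,\delta_l\le4r}\sigma_l^2\le K\varepsilon^3.\tag{4.17}$$

We may assume that $Q\ne\emptyset$. If $\delta_l<\eta$ and $x^l\in Z$, then $\|x^l-x^{l-1}\|>\eta$, and so $1\le2\|u^l\|/\eta+4\|w^l\|^2/\eta^2$. Multiply by $\sigma_l^2\le\eta^4$ and sum. With (4.13), (4.15) and (4.16), this gives

$$\sum_{l:\,\delta_l<\eta}\sigma_l^2\le K\eta^2\varepsilon^{-2}.\tag{4.18}$$

The function $\Phi(x)=\varphi_\eta(\operatorname{dist}(x,Q)^2)$ takes values in $[0,1]$ and is $(q/\eta)$-Lipschitz on $\mathbb R^n$. Since $\pi^l\in Q$ and $\kappa\ge1$,

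$$\Phi(x^l)\ge\Phi(x^{l-1}+w^l)-\frac q\eta\|u^l\|\ge\Phi(x^{l-1})+X_l-\frac q\eta\|u^l\|.$$

Summing and using (4.14) and (4.15), we obtain $\sum\mathbb E_{l-1}X_l\le K/(\varepsilon^2\eta)$.

We now bound this sum from below by Lemma 3.2. The terms with $\delta_l<\eta$ total at least $-K\varepsilon^{-2}$, by (4.18). All other terms are nonnegative. Each term with $\eta\le\delta_l\le4r$ is at least

$$\frac{\sigma_l^2\eta^{2q}}{(17r^2)^{q+1}}\ge\frac{\sigma_l^2\varepsilon^{8q}}{Kr^2}.$$

Consequently,

$$\sum_{l:\,\eta\le\delta_l\le4r}\sigma_l^2\le\frac{Kr^2}{\varepsilon^{8q+2}\eta}=K\varepsilon^3.$$

Together with (4.18), this proves (4.17).

*Step 4: division into blocks.* Put $k_0=j$. Given $k_i$, let $k_{i+1}$ be the first $l\in(k_i,k]$ such that $\tau_l-\tau_{k_i}\ge h$ and $x^l\in Z$. Let $k_N$ be the last index obtained. By (4.16) and $\sigma_l^2\le h$,

$$h\le\tau_{k_{i+1}}-\tau_{k_i}\le3h,\qquad\tau_k-\tau_{k_N}\le3h,\qquad N\le\frac1{\varepsilon h}.$$

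Let $(a,b]$ be a complete block $(k_i,k_{i+1}]$ or the final block $(k_N,k]$, and put $U=\sum_{a<l\le b}\|u^l\|$. Let $a'$ be the last index in $[a,b]$ with $f(x^{a'})\le f(x^a)$. Proposition 4.1c and (4.12) give

$$\|x^b-x^{a'}\|^2\le4r^2+4rU,$$

and this is trivial if $a'=b$. By (4.15), the right side is at most $\varepsilon^2$. Hence $f$ increases by at most $\omega(\varepsilon)$ over the final block. For a complete block we have $x^b\in Z$, and (2.5) gives

$$f(x^b)-f(x^a)\le K(r^2+rU).\tag{4.19}$$

*Step 5: summation over complete blocks.* If $U\le r$, then by (4.12) all iterates of the block lie within $2r$ of $x^a$. We distinguish three kinds of complete blocks.

- *Blocks with $U>r$.* By (4.19), each contributes at most $KrU$. By (4.15), their total is at most $Kr\varepsilon^{-2}\le\varepsilon$.

- *Blocks with $U\le r$ and $\operatorname{dist}(x^a,Q)\le2r$.* All their steps are counted in (4.17), so there are at most $K\varepsilon^3/h=K\varepsilon/r^2$ of them. By (4.19), their total is at most $K\varepsilon$.

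- *Blocks with $U\le r$ and $\operatorname{dist}(x^a,Q)>2r$.* The segment $[x^a,x^b]$ lies in $\bar C\setminus Q$. By Lemma 2.2, each contributes at most $K\eta r$. Their total is at most $K\eta r/(\varepsilon h)=K\varepsilon$.

Adding the contributions completes the proof. ∎

We can now give an estimate that is uniform over all quasiconvex functions with a given modulus of continuity.

**Theorem 4.1** *Suppose that Assumptions A and B and (1.3) hold. There are $p\ge1$ and $\delta_0>0$, depending only on the data, with the following property. Let $0<\delta\le\delta_0$, let $T_l\le\delta^p$ for all $l>j$, and let $t\ge\tau_j+\delta^{-p}$. Then*

$$\mathbb P\Big(f(x^k)-f_*>\delta+2\omega(\delta)\ \text{ for some }k\text{ with }t\le\tau_k\le t+1\Big)\le \exp(-1/\delta).$$

**Proof.** Put $\varepsilon=\delta^{8q}$ and $p=8q(8q+13)(4q+8)$. In the notation of Proposition 4.3, $\rho=\delta^2$ and $\eta^{4q+8}=\delta^p$.

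Fix a closed ball in $C$ and shrink it homothetically towards a minimizer until its radius is $\rho$. The resulting ball $B[z,\rho]\subset\bar C$ lies within $K\rho\le\delta$ of that minimizer. It is thus contained in $L_f(c)$ for $c=f_*+\omega(\delta)$.

Let $j_0$ be the first index with $\tau_{j_0}\ge t+1-1/\varepsilon$, let $j'$ be the first with $\tau_{j'}\ge t$, and let $j_1$ be the last with $\tau_{j_1}\le t+1$. Since $\delta^{-p}\ge1/\varepsilon$ and $\sigma_l^2\le1$ for $l>j$, we have

$$j<j_0<j'\le j_1,\qquad\tau_{j_1}-\tau_{j_0}\le1/\varepsilon,\qquad\tau_{j'}-\tau_{j_0}\ge1/(2\varepsilon).$$

Proposition 4.2 applies because $\eta\le\rho$. Outside an event of probability at most $2\exp(-\varepsilon^{-1/2}/K)$, some $i\in[j_0,j']$ has $f(x^i)\le c$. Outside a further event of probability at most $\exp(-\varepsilon^{-1/3})$, Proposition 4.3 then gives

$$f(x^k)\le c+K\varepsilon+\omega(\varepsilon)\le f_*+\delta+2\omega(\delta)\qquad(j'\le k\le j_1).$$

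For small $\delta$, the two probabilities total at most $\exp(-1/\delta)$. ∎

**Theorem 4.2** *Suppose that Assumptions A and B and (1.3) hold, and that $T_k\to0$. The last condition is automatic if $\{\lambda_k\}$ is bounded from above. Let $p$ be as in Theorem 4.1.*

a. *$\mathbb Ef(x^k)\to f_*$.*

b. *If $T_k=O((\ln k)^{-3p})$, then almost surely $f(x^k)\to f_*$ and the distance from $x^k$ to the set of global minimizers tends to zero.*

c. *If $f$ is Lipschitz and $T_k=O(k^{-a})$ with $0<a\le1$, then almost surely $f(x^k)-f_*=O\big(\tau_k^{-a/(2p)}\big)$.*

**Proof.** a. Fix $\delta\le\delta_0$ and apply Theorem 4.1 with $t=\tau_k$ for large $k$. This gives

$$\limsup_k\mathbb Ef(x^k)-f_*\le\delta+2\omega(\delta)+\omega(D)\exp(-1/\delta).$$

Let $\delta\downarrow0$.

b, c. Since $\sigma_k\to0$, we have $\tau_m\le m/2$ for all large integers $m$. Take $j=t=m$, with $\delta=(\ln m)^{-2}$ in case b and $\delta=m^{-a/(2p)}$ in case c. The hypotheses of Theorem 4.1 hold for large $m$, and the failure probabilities are summable in $m$. The Borel–Cantelli lemma gives the claims on $f(x^k)$. The claim on distances follows by compactness. ∎

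**Remark 4.2** Part b needs some logarithmic condition. Take $f(x)=\|x\|^2$ on the unit ball, $\lambda_k=1$ in (4.9), and independent Gaussian errors with $\sigma_k^2=1/\ln(k+1)$. Convergence $x^k\to0$ would force $w^k\to0$. By the second Borel–Cantelli lemma, this has probability zero.

### 4.3 Square Summable Errors

When (1.3) fails, the whole sequence converges. Optimality of the limit is decided by comparing the remaining variance with the drift, an idea used in dimension one by Pemantle (1991) and Karatapanis (2021).

**Theorem 4.3** *Suppose that Assumptions A and B hold and that $\sum\sigma_k^2<\infty$.*

a. *Almost surely, $\{x^k\}$ converges to a point $\bar x$, and $\sum\|u^k\|<\infty$ if $f(\bar x)>f_*$.*

b. *If $f$ is subanalytic, all its local minimizers on $\bar C$ are global, and (1.4) holds, then $\bar x$ is almost surely a global minimizer.*

**Proof.** a. The series $\sum\|w^k\|^2$, $\sum w^k$ and $\sum\langle w^k,x^{k-1}\rangle$ converge almost surely. Fix such an outcome. Then $\sum\langle w^k,x^{k-1}-z\rangle$ converges for every $z$.

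Suppose that $B[z,\rho]\subset L_f(f(x^k))$ for all large $k$. By (4.11), the nonnegative sequence

$$\|x^k-z\|^2+2\rho\sum_{l\le k}\|u^l\|$$

is eventually nonincreasing after subtraction of a convergent sequence. Hence it converges.

If $\liminf f(x^k)>f_*$, we can take $\rho>0$. Then $\sum\|u^k\|<\infty$, and $\{x^k\}$ converges. Otherwise some cluster point $z$ is a minimizer, and taking $\rho=0$ gives $x^k\to z$.

b. Let $\alpha,\beta,p_0$ and $H_j(y)$ be as in Lemma 3.3. For $c$ in the finite set $f(Z_0)$, put

$$E_j(c)=\{\operatorname{dist}(x^j,L_f(c))\le\alpha s_j\}\in\mathcal F_j.$$

For a unit vector $y$, let $\Omega_N=\bigcup_{j\ge N}(E_j(c)\cap H_j(y))$. For large $j\ge N$ we have $\mathbb P(\Omega_N\mid\mathcal F_j)\ge p_0\mathbf 1_{E_j(c)}$. By Lévy's zero–one law, the left side tends to $\mathbf 1_{\Omega_N}$. Thus, almost surely,

$$E_j(c)\text{ occurs infinitely often}\ \Longrightarrow\ E_j(c)\cap H_j(y)\text{ occurs infinitely often}.\tag{4.20}$$

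This holds simultaneously for all $c\in f(Z_0)$ and all $y$ in a countable dense subset of the unit sphere.

Fix an outcome for which this and part a hold, and suppose that $c=f(\bar x)>f_*$. By part a and Proposition 4.1b,

$$\sum_kG(x^k)/\lambda_k<\infty.\tag{4.21}$$

Condition (1.4) implies $\sum1/\lambda_k=\infty$. Hence $G(\bar x)=0$ and $c\in f(Z_0)$.

Take $\bar\nu,t,\rho$ from Lemma 2.4. For large $k$, inequality (4.10) applies with $z=\bar x-t\bar\nu$ and gives

$$t\langle\bar\nu,u^k\rangle\ge\big(\rho-\|x^k-\bar x\|-\|u^k\|\big)\|u^k\|-\|w^k\|^2\ge-\|w^k\|^2.$$

Since $x^j-\bar x=\sum_{k>j}u^k-W_j$, it follows that for large $j$

$$\operatorname{dist}(x^j,L_f(c))\ge\langle\bar\nu,x^j-\bar x\rangle\ge-\langle\bar\nu,W_j\rangle-\frac1t\sum_{k>j}\|w^k\|^2.$$

Choose $y$ in the dense set with $\|y+\bar\nu\|\le\alpha/\beta$. On $H_j(y)$, the right side is at least $2\alpha s_j-\beta s_j^2/t$, which exceeds $\alpha s_j$ for large $j$. So $E_j(c)\cap H_j(y)$ occurs only finitely often. By (4.20), $\operatorname{dist}(x^j,L_f(c))>\alpha s_j$ for all large $j$.

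The points of $Z_0$ nearest to $x^j$ tend to $\bar x$. As $f(Z_0)$ is finite, they eventually have value $c$. Thus $\operatorname{dist}(x^j,Z_0)>\alpha s_j$ for large $j$, and Lemma 2.3 gives $G(x^j)\ge c_0(\alpha s_j)^m$. Then (4.21) contradicts (1.4). ∎

The next theorem provides the converses.

**Theorem 4.4** *Fix $n$, $A$, $\{\sigma_k\}$ and $\{\lambda_k\}$, with $\sum\sigma_k^2<\infty$ and $\underline\lambda=\inf\lambda_k>0$. There exist a cube $\bar C$ centered at $0$, a point $x^0$, and a function $f(x)=\psi(x_1)$, with $\psi$ strictly increasing and $C^\infty$, such that every run of the algorithm with $v^k\equiv0$ satisfies*

$$\mathbb P\big(f(x^k)>f(0)>f_*\text{ for all }k\big)\ge1/2.$$

*If $\sum s_k^m/\lambda_k<\infty$ for some integer $m\ge1$, then $f$ can be taken to be a positive multiple of $x_1^{2m+3}$. In both cases, the conclusion persists when $f$ is multiplied by a number in $(0,1]$.*

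**Proof.** Let $M$ be as in Lemma 3.3b. We construct a strictly decreasing sequence $b_k\ge M\sqrt{s_k}$ and an even $C^\infty$ function $\chi$, positive away from $0$ and nondecreasing on $[0,\infty)$, such that

$$\chi(t)\le\underline\lambda|t|\quad(|t|\le5b_0),\qquad\chi(3b_k)\le\lambda_k(b_{k-1}-b_k)\quad(k\ge1).\tag{4.22}$$

In general, take $b_k=M\sqrt{s_k}$ and $\chi=\sum_ic_i\chi_i$. Here $\chi_i$ is smooth, even, nondecreasing on $[0,\infty)$, zero on $[-3b_i,3b_i]$ and positive elsewhere. Only the terms with $i>k$ contribute to $\chi(3b_k)$. So sufficiently rapidly decreasing $c_i>0$ give both smoothness and (4.22).

If $\sum s_k^m/\lambda_k<\infty$, put $\Gamma_k=1+\sum_{l\le k}1/\lambda_l$. Since $s_k$ decreases, $s_k^m\Gamma_k$ is bounded. We may therefore take $b_k=M'\Gamma_k^{-1/(2m)}$ with $M'$ large. The mean value theorem gives

$$\lambda_k(b_{k-1}-b_k)\ge\frac{b_k^{2m+1}}{2m(M')^{2m}}.$$

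Thus a small positive multiple of $t^{2m+2}$ satisfies (4.22).

Let $\psi(t)=\int_0^t\chi$, $\bar C=[-5b_0,5b_0]^n$ and $x^0=(3b_0,0,\dots,0)$. With probability at least $1/2$, we have $\|W_k\|\le b_k$ for all $k$. On this event, put $t_k=x_1^k$ and $y_k=t_k+(W_k)_1$. We prove by induction that

$$t_k>0,\qquad 2b_k\le y_k\le4b_0.$$

This is clear for $k=0$. If it holds for $k-1$, then (4.7) gives

$$t_k+g_1^k/\lambda_k=y_{k-1}-(W_k)_1\in(0,5b_0).$$

By Definition 2.1, $g_1^k\le\chi(t_k)$ if $t_k<5b_0$, and $g_1^k\ge\chi(t_k)$ if $t_k>-5b_0$. If $t_k\le0$, the left side would be nonpositive by (4.22). If $t_k=5b_0$, it would be at least $5b_0$. Hence $0<t_k<5b_0$ and

$$y_k=y_{k-1}-\chi(t_k)/\lambda_k\le4b_0.$$

If $y_k<2b_k$, then $t_k<3b_k$, and (4.22) gives $y_k\ge2b_{k-1}-(b_{k-1}-b_k)\ge2b_k$, a contradiction. This completes the induction.

Finally, (4.22) is preserved when $\chi$ is multiplied by a number in $(0,1]$. ∎

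**Corollary 4.1** *Consider iteration (4.9) with $0<\inf\lambda_k\le\sup\lambda_k<\infty$ and independent errors $e^k/\lambda_k\sim N(0,\sigma_k^2I)$, where $0<\sigma_k\to0$. Any other fixed error process satisfying Assumption B may be used instead.*

a. *$\mathbb Ef(x^k)\to f_*$ for all $C$ and $f$ satisfying Assumption A and all $x^0$ if and only if $\sum\sigma_k^2=\infty$.*

b. *Suppose that $\sum\sigma_k^2<\infty$. The iterates converge almost surely to a global minimizer, for all such problems with $f$ subanalytic and free of nonglobal local minimizers, if and only if $\sum_ks_k^m=\infty$ for every integer $m\ge1$.*

**Proof.** Combine Example 4.1 with Theorems 4.2, 4.3 and 4.4. The functions of Theorem 4.4 are quasiconvex and have no nonglobal local minimizers. ∎

**Remark 4.3** Let $\{\lambda_k\}$ be bounded from above. Take $\sigma_k=i^{-2}$ when $k=2^i$ with $i\ge1$, and $\sigma_k=2^{-k}$ otherwise. Then $s_k\ge(1+\log_2k)^{-2}$, so (1.4) holds. Also $\sum\sigma_k<\infty$, so almost surely

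$$\sum_k\frac{\|e^k\|}{\lambda_k}<\infty,\qquad\sum_k\frac{|\langle e^k,x^k\rangle|}{\lambda_k}<\infty.$$

These are the summability conditions of Papa Quiroz et al. (2015). They are therefore compatible with guaranteed global optimality in the class of Theorem 4.3b.

### 4.4 Differentiable Case

Suppose that $f$ has a Lipschitz gradient on $\bar C$. Let $P_{\bar C}$ be the Euclidean projection, and consider the stochastic gradient method

$$x^k=P_{\bar C}\big(x^{k-1}-\gamma_k(\nabla f(x^{k-1})+\xi^k)\big),\qquad0<\gamma_k\to0.\tag{4.23}$$

The steps are deterministic and the noise is adapted. We assume that, for some constants $0<s\le S$ and all $y\in\mathbb R^n$,

$$\mathbb E_{k-1}\xi^k=0,\qquad\mathbb E_{k-1}\exp(\|\xi^k\|^2/S^2)\le \exp(1),\qquad\mathbb E_{k-1}\langle\xi^k,y\rangle^2\ge s^2\|y\|^2.\tag{4.24}$$

**Corollary 4.2** *Under (4.24), the method (4.23) satisfies $\mathbb Ef(x^k)\to f_*$ for all problems (1.1) with Lipschitz gradient and all starting points if and only if $\sum\gamma_k^2=\infty$.*

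*For $\gamma_k=k^{-a}$ with $0<a\le1/2$, the convergence $f(x^k)\to f_*$ is almost sure. For $a>1/2$, it fails with probability at least $1/2$ for a suitable multiple of an odd power of $x_1$ on a cube.*

**Proof.** Put $\lambda_k=1/\gamma_k$, $v^k=0$ and $e^k=\nabla f(x^k)-\nabla f(x^{k-1})-\xi^k$. The vector $g^k$ defined by (4.7) is $\nabla f(x^k)$ plus a normal to $\bar C$ at $x^k$. If $L$ bounds both $\|\nabla f\|$ and its Lipschitz constant, then $g^k\in\partial_{L/2}f(x^k)$. Moreover,

$$\|w^k+\gamma_k\xi^k\|\le L\gamma_k^2(L+\|\xi^k\|).$$

Hence Assumption B holds with $\sigma_k=s\gamma_k/2$ as soon as $L\gamma_k(L+S)\le s/2$. The constant $A$ depends only on $s$, $S$ and an upper bound for $L$. Since $T_k=O(\gamma_k)$, Theorem 4.2, applied from a sufficiently large index, gives the positive statements.

For the negative statements, fix $A$ for the bound $L\le1$ and apply Theorem 4.4. Scale $f$ down so that $L\le1$ and $L\gamma_k(L+S)\le s/2$ for all $k$. If $\gamma_k=k^{-a}$ with $a>1/2$, then $s_k=O(k^{1/2-a})$, so $\sum s_k^m/\lambda_k<\infty$ for large $m$. ∎

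Thus the customary requirement $\sum\gamma_k^2<\infty$ of stochastic approximation is exactly what rules out a global guarantee on this class.

## 5 Conclusion and Future Works

- On compact convex feasible sets, suitable random errors give a positive answer to the question of optimality with bounded proximal parameters. For Euclidean steps with parameters also bounded away from zero, (1.3) is the exact condition for all continuous quasiconvex functions. Among square summable errors, (1.4) is the exact condition for subanalytic quasiconvex functions without nonglobal local minimizers.

- The exponent $p$ was not optimized and grows with the dimension, since $A^2\ge n$. Theorem 4.1 should not be read as a practical complexity bound. The best power of the logarithm in Theorem 4.2b remains to be found.

- Under (1.3) we prove convergence of the values and of the distance to the solution set, but not of the iterates when there are several minimizers. Unbounded feasible sets, general Bregman distances, and converses for the interior method are not treated here.
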